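\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of asymptotic normality for the bandedness test of
high-dimensional covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test of Qiu and Chen (2012) for a banded covariance $\Sigma$ rests on a
central limit theorem that holds under both the null and the alternative. We
give a short, self-contained proof of this theorem. The band enters through one
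Hilbert--Schmidt inequality, and normality follows from one variance bound and
Taylor's formula, without a martingale central limit theorem or an invariance
principle. The proof also widens the range of bandwidths from $k=o(p^{1/4})$ to
$k=o(p)$, which is the best possible for the given normalization, and removes
the condition $n=O(p)$.
\end{abstract}

\section{Introduction}

Banding and tapering are standard ways to estimate a covariance matrix $\Sigma$
whose dimension $p$ is large relative to the sample size $n$ [Bickel and Levina
(2008); Cai, Zhang and Zhou (2010)]. Both presume that the entries far from the
diagonal are small, and it is natural to check this against the data. Cai and
Jiang (2011) did so with the largest sample correlation outside a band of width
$k$. Qiu and Chen (2012) used an unbiased estimator $W_{nk}$ of the sum of the
squared covariances outside the band. Their main result, Theorem 1 of that paper,
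states that $W_{nk}$ is asymptotically normal whether or not $\Sigma$ is banded.

Their proof, in the line of Bai and Saranadasa (1996) and Chen, Zhang and Zhong
(2010), verifies the conditions of the martingale central limit theorem in
coordinates. The terms due to the unknown mean are expanded one sub-diagonal at a
time. The conditional variance is split into fourteen random sums, whose variances
have to be bounded separately, and the fourth moments need another expansion.

Later work has supplied general tools for statistics of this kind. Xu, Zhang and
Wu (2014) proved an invariance principle for the squared norm of a centered sample
mean, and applied it to covariance testing by regarding $X_iX_i'-\Sigma$ as a
vector. Han and Wu (2020) obtained central and noncentral limits for tests of
covariance structure, with no explicit relation between $p$ and $n$. Peng and
Schick (2018) treated quadratic forms of growing dimension by the martingale
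central limit theorem. Huang et al.\ (2023) approximated a $U$-statistic of order
two, degenerate or not, by a Gaussian quadratic form, using Lindeberg replacement
and the Carbery--Wright inequality. For bandedness itself, Wang, Xu and Zheng
(2022) studied a family of statistics that contains $W_{nk}$, under a mixing
condition for the null hypothesis and under a class of local alternatives.

In this paper we prove the theorem of Qiu and Chen from first principles. Like Xu,
Zhang and Wu, we regard $X_iX_i'-\Sigma$ as a vector. Two observations then remove
the long computations. The first is that the covariance operator of the off-band
part of this vector is close in Hilbert--Schmidt norm to the map
$H\mapsto2\Sigma H\Sigma$, whose eigenvalues are explicit. This gives the
asymptotic variance and the spectral condition for normality at once, and the band
plays no further role. The second is that each conditional variance of the
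martingale concentrates by itself. The bound that shows this also controls the
fourth moments, and it lets a Taylor expansion take the place of a limit theorem.

Section 2 sets out the statistic and the assumptions, and Section 3 states the
results. The Appendix contains the complete proofs.

\section{Preliminary}

Let $X_1,\ldots,X_n$, $n\ge4$, be i.i.d.\ random vectors in $\mathbb{R}^p$ with
covariance $\Sigma\ne0$. Let $\mathbb{S}$ be the space of symmetric $p\times p$
matrices, with inner product $\ip{G}{H}=\tr(GH)$ and Frobenius norm $|H|$. The
banding map $B_k$, which replaces the entries $(a,b)$ with $|a-b|>k$ by zero, is
an orthogonal projection on $\mathbb{S}$. Put
\[
\Pi=I-B_k\qquad\text{and}\qquad A=\Pi\Sigma=\Sigma-B_k(\Sigma).
\]
The hypothesis of bandedness is $H_{k,0}\colon A=0$.

For a kernel $f=f(X_1,\ldots,X_r)$, let $U_n[f]$ be the average of
$f(X_{i_1},\ldots,X_{i_r})$ over all ordered $r$-tuples of distinct indices. Qiu
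and Chen estimate $|A|^2$ by
\begin{equation}\label{eq:W}
W_{nk}=\sum_{|a-b|>k}U_n\bigl[X_{1a}X_{1b}X_{2a}X_{2b}
-2X_{1a}X_{2b}X_{3a}X_{3b}+X_{1a}X_{2b}X_{3a}X_{4b}\bigr].
\end{equation}
A common shift of the observations leaves $W_{nk}$ unchanged, so the model is
stated for mean zero. The quantities $p$, $k$, $m$, $\Gamma$ and the law of $Z_1$
may all depend on $n$.

\begin{Assumption}\label{ass1}
$X_i=\Gamma Z_i$, where $\Gamma$ is a $p\times m$ matrix with
$\Gamma\Gamma'=\Sigma$ and the $Z_i$ are i.i.d. For fixed constants $\Delta$ and
$\kappa$, the coordinates $z_1,\ldots,z_m$ of $Z_1$ satisfy
\[
\E z_a=0,\qquad \E z_a^2=1,\qquad \E z_a^4=3+\Delta,\qquad \E z_a^8\le\kappa,
\]
and $\E\prod_az_a^{\ell_a}=\prod_a\E z_a^{\ell_a}$ for all nonnegative integers
$\ell_a$ with $\sum_a\ell_a\le8$.
\end{Assumption}

This is the model of Qiu and Chen, without their requirements that $m\ge p$ and
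that the third moments be equal. Their factorization condition is printed with
$\sum_a\ell_a=8$. They apply it in lower degrees too, for instance to the fourth
moments in their Lemma 1, and we have written it accordingly, as in Condition A3
of Li and Chen (2012).

\begin{Assumption}\label{ass2}
As $n\to\infty$, $(2k+1)\tr(\Sigma^4)/\tr^2(\Sigma^2)\to0$.
\end{Assumption}

Qiu and Chen assume that $p\to\infty$, $n=O(p)$, $k=o(p^{1/4})$ and
\begin{equation}\label{eq:QC}
\tr(\Sigma^4)/\tr^2(\Sigma^2)=O(p^{-1}).
\end{equation}
These conditions imply Assumption \ref{ass2}. Indeed, under \eqref{eq:QC} it is
enough that $p\to\infty$ and $k=o(p)$.

\section{Main results}

With $\circ$ denoting the entrywise product, the normalization of Qiu and Chen is
\begin{equation}\label{eq:nu}
\nu_{nk}^2=\frac4{n^2}\tr^2(\Sigma^2)+\frac8n\tr\{(\Sigma A)^2\}
+\frac{4\Delta}{n}\tr(\Gamma'A\Gamma\circ\Gamma'A\Gamma).
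\end{equation}
The next two statements contain their Proposition 1 and Theorem 1.

\begin{Proposition}\label{pro1}
If Assumptions \ref{ass1} and \ref{ass2} hold, then $\E W_{nk}=|A|^2$ and
$\Var(W_{nk})/\nu_{nk}^2\to1$.
\end{Proposition}

\begin{Theorem}\label{thm1}
If Assumptions \ref{ass1} and \ref{ass2} hold, then as $n\to\infty$,
\[
\frac{W_{nk}-\tr[\{\Sigma-B_k(\Sigma)\}^2]}{\nu_{nk}}
\stackrel{D}{\longrightarrow}N(0,1).
\]
\end{Theorem}

The range $k=o(p)$ cannot be enlarged. If $X_1\sim N(0,I_p)$, $p\to\infty$ and
$k/p\to c\in(0,1)$, then
\begin{equation}\label{eq:sharp}
W_{nk}/\nu_{nk}\stackrel{D}{\longrightarrow}N\bigl(0,(1-c)^2\bigr).
\end{equation}

The size and power of the test follow from Theorem \ref{thm1}. Define $V_{nk}$ as
in \eqref{eq:W}, but with the sum over $|a-b|\le k$. The test of Qiu and Chen
rejects $H_{k,0}$ when $nW_{nk}/V_{nk}\ge2\zeta_\alpha$, where
$\zeta_\alpha=\Phi^{-1}(1-\alpha)$ and $\Phi$ is the standard normal distribution
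function. Let $\beta_{nk}$ be the probability of rejection, and put
\[
r_k=\frac{|B_k(\Sigma)|^2}{|\Sigma|^2},\qquad
\delta_{nk}=\frac{|A|^2}{\nu_{nk}},\qquad
c_{nk}=\frac{2|B_k(\Sigma)|^2}{n\nu_{nk}}\in[0,1].
\]

\begin{Theorem}\label{thm2}
If Assumptions \ref{ass1} and \ref{ass2} hold and $\liminf_nr_k>0$, then
\[
\beta_{nk}=\Phi(\delta_{nk}-c_{nk}\zeta_\alpha)+o(1).
\]
The condition on $r_k$ is satisfied under $H_{k,0}$, and also under \eqref{eq:QC}.
\end{Theorem}

Under $H_{k,0}$ we have $\delta_{nk}=0$ and $c_{nk}=1$, so the size tends to
$\alpha$. Under the alternative, the power tends to one when
$\delta_{nk}\to\infty$. For $\alpha\le1/2$ we also recover the bound
$\liminf_n\beta_{nk}\ge\Phi(\liminf_n\delta_{nk}-\zeta_\alpha)$ of Qiu and Chen.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

All the statements are invariant under a common scaling of the data, so we take
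$\tr(\Sigma^2)=1$ and write $\tau=\tr(\Sigma^4)$. Then $|A|\le1$ and $\tau\le1$.
The letter $C$ denotes constants that depend only on $\Delta$ and $\kappa$, and
$\|\cdot\|_q$ is the $L^q$ norm. For operators on $\mathbb{S}$, $\|\cdot\|_\op$
and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. Assumption
\ref{ass1} is in force throughout; the lemmas do not use Assumption \ref{ass2}.

Define the centered random elements of $\mathbb{S}$
\[
Y_i=\Pi(X_iX_i'-\Sigma),\qquad
Y_{ij}=\tfrac12\Pi(X_iX_j'+X_jX_i')\quad(i\ne j).
\]
Let $K$ be the covariance operator of $Y_1$, so that
$\ip{H}{KH}=\E\ip{Y_1}{H}^2$. If $Y$ and $\tilde Y$ are independent and centered,
with covariance operators $L$ and $\tilde L$, then
$\E\ip{Y}{\tilde Y}^2=\tr(L\tilde L)$.

Permuting the arguments of a kernel does not change $U_n$. Hence \eqref{eq:W} reads
\[
W_{nk}=U_n\bigl[\ip{A+Y_1}{A+Y_2}-2\ip{Y_{12}}{A+Y_3}+\ip{Y_{12}}{Y_{34}}\bigr]
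=|A|^2+M+R,
\]
where
\begin{align*}
M&=2U_n[\ip{A}{Y_1}]+U_n[\ip{Y_1}{Y_2}],\\
R&=-2U_n[\ip{Y_{12}}{A}]-2U_n[\ip{Y_{12}}{Y_3}]+U_n[\ip{Y_{12}}{Y_{34}}].
\end{align*}
Both $M$ and $R$ have mean zero. The variables $\ip{A}{Y_i}$ and $\ip{Y_i}{Y_j}$,
$i<j$, are mutually uncorrelated, so
\begin{equation}\label{eq:varM}
\Var(M)=\frac4n\ip{A}{KA}+\frac{2}{n(n-1)}\|K\|_\HS^2.
\end{equation}

The first lemma is a standard moment bound. We argue as in Proposition 4.1 of Xu,
Zhang and Wu (2014), and include the case of Burkholder's (1973) inequality that is
needed.

\begin{Lemma}\label{lem1}
Let $H\in\mathbb{S}$ and $G=(g_{ab})=\Gamma'(\Pi H)\Gamma$. Then
\[
\ip{H}{KH}=2\tr(G^2)+\Delta\tr(G\circ G)\qquad\text{and}\qquad
\E\ip{Y_1}{H}^4\le C\ip{H}{KH}^2.
\]
\end{Lemma}

\begin{proof}
We have $\ip{Y_1}{H}=Z_1'GZ_1-\tr G=Q_1+Q_2$, where
\[
Q_1=\sum_ag_{aa}(z_a^2-1),\qquad Q_2=2\sum_az_a\sum_{b<a}g_{ab}z_b.
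\]
Only moments of degree at most eight are involved, so we may take the $z_a$ to be
independent. The variables $Q_1$ and $Q_2$ are uncorrelated, with variances
$(2+\Delta)\sum_ag_{aa}^2$ and $4\sum_{b<a}g_{ab}^2$. This gives the identity.

If $S,d\in L^4$ and $\E(d\mid S)=0$, then $4Sd^3\le2S^2d^2+2d^4$ and the
Cauchy--Schwarz inequality give
\[
\E(S+d)^4\le\E S^4+8\E(S^2d^2)+3\E d^4\le(\|S\|_4^2+4\|d\|_4^2)^2.
\]
By induction, $\|\sum_ad_a\|_4^2\le4\sum_a\|d_a\|_4^2$ for martingale differences
$d_a$. Applying this once to $Q_1$ and twice to $Q_2$ yields
\[
\|Q_1\|_4^2\le C\sum_ag_{aa}^2,\qquad
\|Q_2\|_4^2\le C\sum_a\Bigl\|\sum_{b<a}g_{ab}z_b\Bigr\|_4^2\le C\sum_{b<a}g_{ab}^2.
\]
Either $2+\Delta>0$, or $\Delta=-2$ and $Q_1=0$. In both cases
$\|Q_j\|_4\le C\|Q_j\|_2\le C\|Q_1+Q_2\|_2$ for $j=1,2$, which proves the
inequality.
\end{proof}

The next lemma is the only one in which the shape of the band matters.

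\begin{Lemma}\label{lem2}
The operator $T\colon H\mapsto\Sigma H\Sigma$ on $\mathbb{S}$ satisfies
$\|T\|_\op^2\le\tau$ and $\|T\|_\HS^2=(1+\tau)/2$. Moreover, $\|K\|_\HS\le C$ and
\begin{equation}\label{eq:key}
\|K-2T\|_\HS^2\le C(2k+1)\tau.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\Sigma$ have eigenvalues $\lambda_a$ and orthonormal eigenvectors $u_a$. The
matrices $u_au_b'+u_bu_a'$, $a\le b$, form an orthogonal eigenbasis of $T$ with
eigenvalues $\lambda_a\lambda_b$. The claims on $T$ follow.

Let $\gamma_a$ be the columns of $\Gamma$, and put
$FH=\sum_a\ip{\gamma_a\gamma_a'}{H}\gamma_a\gamma_a'$. The identity in Lemma
\ref{lem1} says that
\begin{equation}\label{eq:K}
K=\Pi(2T+\Delta F)\Pi.
\end{equation}
Since $\sum_b(\gamma_a'\gamma_b)^2$ is the $a$th diagonal entry of
$(\Gamma'\Gamma)^2$,
\[
\|F\|_\HS^2=\sum_{a,b}(\gamma_a'\gamma_b)^4
\le\sum_a\Bigl\{\sum_b(\gamma_a'\gamma_b)^2\Bigr\}^2
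\le\tr\{(\Gamma'\Gamma)^4\}=\tau.
\]
In particular $\|K\|_\HS\le C$. Next, extend $TB_k$ to all $p\times p$ matrices by
the same formula, which can only increase its Hilbert--Schmidt norm. In the
standard basis $e_ae_b'$ we find, using $2xy\le x^2+y^2$, that
\[
\|TB_k\|_\HS^2\le\sum_{|a-b|\le k}(\Sigma^2)_{aa}(\Sigma^2)_{bb}
\le(2k+1)\sum_a\{(\Sigma^2)_{aa}\}^2\le(2k+1)\tau.
\]
The adjoint $B_kT$ has the same norm. Now \eqref{eq:key} follows from
$K-2T=\Delta\Pi F\Pi-2B_kT-2\Pi TB_k$.
\end{proof}

\begin{Lemma}\label{lem3}
$\E R^2\le Cn^{-2}(\tau^{1/2}+n^{-1})$.
\end{Lemma}

\begin{proof}
Each kernel $f$ in $R$ has mean zero in any one of its $r$ arguments when the
others are held fixed. Terms of $U_n[f]$ with different index sets are therefore
uncorrelated, and $\E\{U_n[f]^2\}\le\E f^2/\binom nr$, as in Hoeffding (1948).
Since $\ip{Y_{12}}{H}=X_1'(\Pi H)X_2$, the covariance operator of $Y_{12}$ is
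$L=\Pi T\Pi$. The three kernels have orders $2$, $3$ and $4$, and by Lemma
\ref{lem2} their second moments are
\[
\ip{A}{LA}\le\tau^{1/2},\qquad
\tr(LK)\le\|T\|_\HS\|K\|_\HS\le C,\qquad \tr(L^2)\le1.\qedhere
\]
\end{proof}

The last lemma uses the usual martingale for a $U$-statistic of order two [Hall
(1984); Qiu and Chen (2012)] and the classical telescoping argument of Lindeberg
and L\'evy. Of the model it needs only the fourth moment inequality in Lemma
\ref{lem1}.

\begin{Lemma}\label{lem4}
If $K\ne0$ and $\rho=\|K\|_\op/\|K\|_\HS\to0$, then
$M/\sqrt{\Var(M)}\stackrel{D}{\longrightarrow}N(0,1)$.
\end{Lemma}

\begin{proof}
Put $v=(n-1)A$, $v_t=v+\sum_{i<t}Y_i$ and $D_t=\ip{Y_t}{v_t}$, so that
$\binom n2M=\sum_{t=1}^nD_t$. Let $\E_t$ be the conditional expectation given
$Y_1,\ldots,Y_t$. Then $\E_{t-1}D_t=0$, and
\[
q_t:=\E_{t-1}D_t^2=\ip{v_t}{Kv_t},\qquad
\E q_t=\ip{v}{Kv}+(t-1)\|K\|_\HS^2.
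\]
Multiplying $A$ and all the $Y_i$ by one positive number does not affect $\rho$,
the fourth moment inequality or the conclusion. In this proof we may thus assume
that
\[
\Var\Bigl(\sum_tD_t\Bigr)=\sum_t\E q_t=n\ip{v}{Kv}+\binom n2\|K\|_\HS^2=1.
\]
It follows that $\ip{v}{Kv}\le1/n$, $\|K\|_\HS\le2/n$, $\|K\|_\op\le2\rho/n$ and
$\E q_t\le2/n$.

We bound the variance of
\[
q_t=\ip{v}{Kv}+2\sum_{i<t}\ip{Kv}{Y_i}+2\sum_{i<j<t}\ip{Y_i}{KY_j}
+\sum_{i<t}\ip{Y_i}{KY_i}.
\]
Within each of the three sums the terms are uncorrelated. For the first two,
\begin{align*}
\E\ip{Kv}{Y_1}^2&=\ip{v}{K^3v}\le\|K\|_\op^2\ip{v}{Kv}\le4\rho^2n^{-3},\\
\E\ip{Y_1}{KY_2}^2&=\tr(K^4)\le\|K\|_\op^2\|K\|_\HS^2\le16\rho^2n^{-4}.
\end{align*}
For the third, let $K$ have eigenvalues $\mu_j\ge0$ and orthonormal eigenvectors
$H_j$. By the triangle inequality and Lemma \ref{lem1},
\[
\|\ip{Y_1}{KY_1}\|_2\le\sum_j\mu_j\|\ip{Y_1}{H_j}\|_4^2
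\le C\sum_j\mu_j^2\le Cn^{-2}.
\]
The three sums have at most $n$, $n^2$ and $n$ terms. Hence, for every $t$,
\begin{equation}\label{eq:q}
\Var(q_t)\le Cn^{-2}(\rho^2+n^{-1}).
\end{equation}
Lemma \ref{lem1}, applied conditionally with $H=v_t$, now gives
$\E D_t^4\le C\E q_t^2\le Cn^{-2}$, and so $\E|D_t|^3\le Cn^{-3/2}$.

Fix $u\in\mathbb{R}$. For $0\le t\le n$ let
\[
\psi_t=\E\exp\Bigl(\mathrm{i}u\sum_{j\le t}D_j-\frac{u^2}2\sum_{j>t}\E q_j\Bigr).
\]
Then $\psi_0=e^{-u^2/2}$, and $\psi_n$ is the characteristic function of
$M/\sqrt{\Var(M)}$ at $u$. Conditioning and Taylor's formula give
\begin{align*}
|\psi_t-\psi_{t-1}|
&\le\E\bigl|\E_{t-1}e^{\mathrm{i}uD_t}-e^{-u^2\E q_t/2}\bigr|\\
&\le\frac{u^2}2\E|q_t-\E q_t|+\frac{|u|^3}6\E|D_t|^3+\frac{u^4}8(\E q_t)^2.
\end{align*}
Summing over $t$ and using \eqref{eq:q}, we obtain
$|\psi_n-\psi_0|=O(\rho+n^{-1/2})\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro1} and Theorem \ref{thm1}]
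Assumption \ref{ass2} says that $(2k+1)\tau\to0$. By Lemma \ref{lem2},
\[
\|K\|_\HS^2\to2\qquad\text{and}\qquad
\|K\|_\op\le2\tau^{1/2}+\|K-2T\|_\HS\to0,
\]
so Lemma \ref{lem4} applies. By Lemma \ref{lem1} with $H=A$, the definition
\eqref{eq:nu} reads
\[
\nu_{nk}^2=4n^{-2}+4n^{-1}\ip{A}{KA}\ge4n^{-2}.
\]
Therefore $\Var(M)/\nu_{nk}^2\to1$ by \eqref{eq:varM}, and
$\E R^2/\nu_{nk}^2\to0$ by Lemma \ref{lem3}. Both results follow from
$W_{nk}-|A|^2=M+R$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sharp}]
Here $A=0$, $\Delta=0$ and, after scaling, $\Sigma=p^{-1/2}I_p$. Thus $\tau=1/p$,
$\nu_{nk}=2/n$ and, by \eqref{eq:K}, $K=2\Pi/p$. The rank of $\Pi$ is
$(p-k)(p-k-1)/2$, so $\|K\|_\HS^2\to2(1-c)^2$, while $\|K\|_\op\to0$. Now apply
\eqref{eq:varM} and Lemmas \ref{lem3} and \ref{lem4}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The decomposition of $W_{nk}$ holds for $V_{nk}$ with $B_k$ in place of $\Pi$. So
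do \eqref{eq:varM}, the bound $\|K\|_\HS\le C$ and Lemma \ref{lem3}, whose proofs
use only that $\Pi$ is an orthogonal projection. Hence
$\E(V_{nk}-r_k)^2\le C/n$, and $V_{nk}/r_k\to1$ in probability. On the event
$V_{nk}>0$, whose probability tends to one, the test rejects exactly when
\[
\frac{W_{nk}-|A|^2}{\nu_{nk}}-c_{nk}\zeta_\alpha\Bigl(\frac{V_{nk}}{r_k}-1\Bigr)
\ge c_{nk}\zeta_\alpha-\delta_{nk}.
\]
By Theorem \ref{thm1} the left side converges in law to $N(0,1)$. Its distribution
function converges uniformly because $\Phi$ is continuous, and the formula for
$\beta_{nk}$ follows.

Under $H_{k,0}$ we have $r_k=1$. In general, H\"older's inequality gives
$1=\tr^3(\Sigma^2)\le\tr^2(\Sigma)\,\tau$, and so
$r_k\ge r_0\ge\tr^2(\Sigma)/p\ge1/(p\tau)$. This is bounded away from zero under
\eqref{eq:QC}.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

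\noindent\hspace*{-1.5em}\textsc{Bai, Z.} and \textsc{Saranadasa, H.} (1996). Effect
of high dimension: By an example of a two sample problem. \emph{Statist. Sinica}
\textbf{6} 311--329.

\textsc{Bickel, P. J.} and \textsc{Levina, E.} (2008). Regularized estimation of
large covariance matrices. \emph{Ann. Statist.} \textbf{36} 199--227.

\textsc{Burkholder, D. L.} (1973). Distribution function inequalities for
martingales. \emph{Ann. Probab.} \textbf{1} 19--42.

\textsc{Cai, T. T.} and \textsc{Jiang, T.} (2011). Limiting laws of coherence of
random matrices with applications to testing covariance structure and construction
of compressed sensing matrices. \emph{Ann. Statist.} \textbf{39} 1496--1525.

\textsc{Cai, T. T.}, \textsc{Zhang, C.-H.} and \textsc{Zhou, H. H.} (2010). Optimal
rates of convergence for covariance matrix estimation. \emph{Ann. Statist.}
\textbf{38} 2118--2144.

\textsc{Chen, S. X.}, \textsc{Zhang, L.-X.} and \textsc{Zhong, P.-S.} (2010). Tests
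for high-dimensional covariance matrices. \emph{J. Amer. Statist. Assoc.}
\textbf{105} 810--819.

\textsc{Hall, P.} (1984). Central limit theorem for integrated square error of
multivariate nonparametric density estimators. \emph{J. Multivariate Anal.}
\textbf{14} 1--16.

\textsc{Han, Y.} and \textsc{Wu, W. B.} (2020). Test for high dimensional covariance
matrices. \emph{Ann. Statist.} \textbf{48} 3565--3588.

\textsc{Hoeffding, W.} (1948). A class of statistics with asymptotically normal
distribution. \emph{Ann. Math. Statist.} \textbf{19} 293--325.

\textsc{Huang, K. H.}, \textsc{Liu, X.}, \textsc{Duncan, A. B.} and
\textsc{Gandy, A.} (2023). A high-dimensional convergence theorem for U-statistics
with applications to kernel-based testing. In \emph{Proceedings of the 36th
Conference on Learning Theory}. arXiv:2302.05686.

\textsc{Li, J.} and \textsc{Chen, S. X.} (2012). Two sample tests for
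high-dimensional covariance matrices. \emph{Ann. Statist.} \textbf{40} 908--940.

\textsc{Peng, H.} and \textsc{Schick, A.} (2018). Asymptotic normality of quadratic
forms with random vectors of increasing dimension. \emph{J. Multivariate Anal.}
\textbf{164} 22--39.

\textsc{Qiu, Y.} and \textsc{Chen, S. X.} (2012). Test for bandedness of
high-dimensional covariance matrices and bandwidth estimation. \emph{Ann. Statist.}
\textbf{40} 1285--1314.

\textsc{Wang, X.}, \textsc{Xu, G.} and \textsc{Zheng, S.} (2022). Adaptive tests for
bandedness of high-dimensional covariance matrices. arXiv:2204.11155.

\textsc{Xu, M.}, \textsc{Zhang, D.} and \textsc{Wu, W. B.} (2014). $L^2$ asymptotics
for high-dimensional data. arXiv:1405.7244.
\par\endgroup

\end{document}
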